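\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gaus}{\mathcal{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\op}[1]{|#1|_{\mathrm{op}}}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Global Convergence in Neural ODEs:\\ A Short Proof Without Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Gao, Sun, Liu and Gao states that gradient descent trains a wide Neural Ordinary Differential Equation (ODE) to zero loss, at a linear rate set by the limiting Neural Tangent Kernel (NTK). Their proof passes through finite-depth networks, tensor programs and an exchange of the depth and width limits. We give a short, self-contained proof in continuous time, built on Gr\"onwall's inequality and textbook facts about Gaussian vectors. A single estimate on the gradient shows that the NTK concentrates, that its mean is determined by forward passes alone, and that it hardly moves during training. We obtain the same rate and the same bound on the parameters, with the same smoothness. The published statement needs two corrections: it is false for odd activations with antipodal inputs, and for learning rates above an explicit threshold. We prove it for all other data and all learning rates below that threshold.
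\end{abstract}

\section{Introduction}
A Neural ODE \citep{chen2018} replaces the layers of a deep network by the flow of one parameterized vector field. For networks with finitely many layers, the success of gradient descent at large width is well understood. The Neural Tangent Kernel (NTK) starts near a deterministic, strictly positive definite (SPD) limit and stays there, so the residual contracts at every step \citep{jacot2018,du2019,lee2019}. \citet[Theorem~3]{gao2025} carried this conclusion over to Neural ODEs. Theirs is the only proof for this model that we know of.

The first obstacle in such a proof is that the same random matrix acts at every time, and its transpose acts at every time of the backward pass. There are no independent layers on which to run an induction. Gao et al.\ therefore discretize both passes, apply two master theorems for tensor programs \citep{yang2019,yang2020}, bound both Euler errors uniformly in the width, and exchange the depth and width limits twice. Positivity then comes from Hermite expansions and a criterion for kernels on spheres.

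The second obstacle is to control the kernel once the parameters move. Euclidean bounds on the states are not enough for this: one also needs to know that the backward signal is spread over many neurons.

In this paper we show that the estimate which removes the second obstacle also removes the backward pass from the first. What remains is a question about the forward ODE, and it can be answered directly. We use no discretization, no tensor programs and no result of \citet{gao2025}.

\begin{enumerate}[leftmargin=*]
\item We prove one continuity estimate for the gradient (Proposition~\ref{prop:stable}). It rests on the fact that the adjoint state is linear in the Gaussian output weights.
\item We show that each neuron is nearly Gaussian by averaging over its own row of weights. This gives the forward limit (Theorem~\ref{thm:nngp}). The NTK limit follows by differentiating in the correlation between two copies of the network (Theorem~\ref{thm:ntk}).
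\item We determine exactly when the limiting NTK is SPD, by finite differences (Proposition~\ref{prop:spd}).
\item We deduce global convergence (Theorem~\ref{thm:main}), and show that both of our changes to the published statement are necessary (Proposition~\ref{prop:sharp}).
\end{enumerate}

\section{Preliminaries}
\subsection{Neural ODEs}
The model is that of \citet{gao2025}. Fix $T,\sigma_u,\sigma_w,\sigma_v>0$. For a unit vector $x\in\R^d$ and parameters $\theta=(U,W,v)\in\R^{n\times d}\times\R^{n\times n}\times\R^n$, put $A=\sigma_wW/\sqrt n$ and
\begin{equation}\label{eq:model}
h_0=\frac{\sigma_u}{\sqrt d}Ux,\qquad \dot h_t=A\phi(h_t),\qquad f(x;\theta)=\frac{\sigma_v}{\sqrt n}v^\top\phi(h_T).
\end{equation}
As in that paper, the activation $\phi$ is $L_1$-Lipschitz, $\phi'$ is $L_2$-Lipschitz, and $\phi(0)=0$. These conditions are in force throughout. The vector field is $C^1$ in $(h,\theta)$ and globally Lipschitz in $h$, so $h_t$ exists on $[0,T]$ and is $C^1$ in $\theta$. With $D_t=\diag\phi'(h_t)$, the adjoint state solves the linear equation
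\begin{equation}\label{eq:adjoint}
p_t=\frac{\sigma_v}{\sqrt n}D_Tv+\int_t^TD_sA^\top p_s\,ds.
\end{equation}
A first variation of the parameters satisfies $\frac{d}{dt}\inn{p_t}{\delta h_t}=\inn{p_t}{\delta A\,\phi(h_t)}$, which gives the usual formulas
\begin{equation}\label{eq:grad}
\nabla_vf=\frac{\sigma_v}{\sqrt n}\phi(h_T),\qquad
\nabla_Wf=\frac{\sigma_w}{\sqrt n}\int_0^Tp_t\phi(h_t)^\top dt,\qquad
\nabla_Uf=\frac{\sigma_u}{\sqrt d}p_0x^\top.
\end{equation}

\subsection{Neural Tangent Kernel}
Fix unit vectors $x_1,\dots,x_N$, the rows of a matrix $X$, and labels $y\in\R^N$. The residual is $r(\theta)=(f(x_i;\theta)-y_i)_{i\le N}$ and the loss is $L(\theta)=\frac12\norm{r(\theta)}^2$. Let $J(\theta)$ be the Jacobian of $r$. The NTK matrix is $K(\theta)=J(\theta)J(\theta)^\top$. Gradient descent starts from a standard Gaussian $\theta^0$ and follows
\[
\theta^{k+1}=\theta^k-\eta J(\theta^k)^\top r^k,\qquad r^k=r(\theta^k).
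\]

\paragraph{Notation.} We write $\norm\cdot$ for the Euclidean norm of vectors, including $\theta$ and $\nabla f=\nabla_\theta f$, and for the spectral norm of matrices. The nuclear norm is $\norm\cdot_*$ and the $\ell^4$ norm is $\norm\cdot_4$. Let
\[
\op\theta=\norm U+\norm W+\norm v\le\sqrt3\,\norm\theta.
\]
We always take $n\ge d$. The letter $C$ denotes constants that depend only on $L_1,L_2,\sigma_u,\sigma_w,\sigma_v,T$. The letter $M$ denotes quantities of the form
\[
M=C\exp\Big(Cn^{-1/2}\sum\op\theta\Big),
\]
where the sum runs over the one or two parameter vectors under discussion. Both letters may change from line to line, so a power of $M$ is again an $M$. For standard Gaussian parameters, $\E M\le C$ (Appendix~\ref{app:tools}).

\section{Stability of Neural ODEs and Their Gradients}
We first record the sizes of the states. The proofs for this section are in Appendix~\ref{app:stable}.

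\begin{lemma}\label{lem:size}
For every $\theta$ and $t\in[0,T]$, we have $\norm{h_t}\le M\sqrt{n/d}$, $\norm{p_t}\le M$ and $\norm{\nabla f(x;\theta)}\le M/\sqrt d$. If $\tilde h_t$ is the state for parameters $\tilde\theta$, then $\norm{\tilde h_t-h_t}\le M\op{\tilde\theta-\theta}$.
\end{lemma}

Comparing two adjoint states is more delicate, because \eqref{eq:adjoint} produces the term $(\tilde D_t-D_t)A^\top p_t$. A parameter change of size one can move an entry of $D_t$ by order one, so this term need not be small if $A^\top p_t$ sits on a few coordinates.\footnote{This term is missing from the corresponding perturbation bound in \citet[Appendix~G]{gao2025}.} We measure the spread by
\[
\Gamma(x;\theta)=1+n^{1/4}\Big(\norm{v/\sqrt n}_4+\int_0^T\norm{A^\top p_t}_4\,dt\Big).
\]

\begin{proposition}\label{prop:stable}
For all $\theta$ and $\tilde\theta$, with $\kappa=\op{\tilde\theta-\theta}$,
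\begin{equation}\label{eq:stable}
\norm{\nabla f(x;\tilde\theta)-\nabla f(x;\theta)}\le M\,\Gamma(x;\theta)\,n^{-1/4}\min(\kappa,\sqrt\kappa).
\end{equation}
If $\theta$ is standard Gaussian, then $\E\,\Gamma(x;\theta)^4\le C$.
\end{proposition}

The factor $\Gamma$ involves only $\theta$, so we never need to know the distribution of trained parameters. We use \eqref{eq:stable} at three scales. As $\kappa\to0$ it gives concentration of the NTK. For $\kappa$ of order one it controls training. For $\kappa$ a small multiple of $\sqrt n$ it reduces the mean NTK to forward passes.

\section{NNGP and NTK for Neural ODEs}
\subsection{NNGP: Forward Propagation with Correlated Weights}
We need the Neural Network Gaussian Process (NNGP) kernel for networks whose weights are correlated. Let $\theta,\theta'$ be independent standard Gaussian parameters, fix angles $\alpha_1,\dots,\alpha_N$, and put $\rho_{ij}=\cos(\alpha_i-\alpha_j)$. For an index $a=(i,t)$, let $h_a$ be the state at time $t$ for input $x_i$ and parameters $\theta\cos\alpha_i+\theta'\sin\alpha_i$. Inputs may repeat here. Define
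\[
P_{ab}=\tfrac1n\inn{\phi(h_a)}{\phi(h_b)}.
\]

\begin{theorem}\label{thm:nngp}
There is a centered, mean-square continuous Gaussian process $(Z_{i,t})$ such that $\Var Z_{i,t}$ does not depend on $i$,
\begin{equation}\label{eq:cov}
\E Z_{i,s}Z_{j,t}=\rho_{ij}\Big(\frac{\sigma_u^2}{d}\inn{x_i}{x_j}+\sigma_w^2\int_0^s\!\!\int_0^t\E\,\phi(Z_{i,s'})\phi(Z_{j,t'})\,dt'ds'\Big),
\end{equation}
and $\E\,\big|P_{ab}-\E\,\phi(Z_a)\phi(Z_b)\big|\le Cn^{-1/2}$ for all indices $a,b$.
\end{theorem}

The proof is in Appendix~\ref{app:nngp}. By \eqref{eq:model}, the state of a neuron is the inner product of its row of weights with a vector of integrated activations. That row influences the vector only through the one neuron. Averaging the vector over the row therefore costs little, and it leaves a conditionally Gaussian inner product.

When all angles are zero we have a single network. Its NNGP matrix is
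\[
\Sigma=\sigma_v^2\big[\E\,\phi(Z_{i,T})\phi(Z_{j,T})\big]_{i,j\le N}.
\]

\subsection{NTK: Differentiation in the Correlation}
Let $\theta_\rho=\rho\theta+\sqrt{1-\rho^2}\,\theta'$. By Gaussian interpolation, $\E K_{ij}(\theta)$ is the derivative of $\E f(x_i;\theta)f(x_j;\theta_\rho)$ at $\rho=1$. Theorem~\ref{thm:nngp} shows that the difference quotients converge as $n\to\infty$. Proposition~\ref{prop:stable} shows that they approximate the derivative uniformly in $n$. This gives the following result, proved in Appendix~\ref{app:ntk}, without any limit law for the backward pass.

\begin{theorem}\label{thm:ntk}
There is a deterministic matrix $K_\infty$ such that $\E\,|K_{ij}(\theta^0)-(K_\infty)_{ij}|\le Cn^{-1/10}$ for all $i,j$. Moreover $K_\infty\succeq\Sigma$ and $\norm{K_\infty}\le C\norm X^2$.
\end{theorem}

Limits in probability are unique, so $K_\infty$ is the limiting NTK of \citet{gao2025}, with all three blocks of parameters included.

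\section{Global Convergence Analysis for Neural ODEs}
Besides smoothness, the hypotheses of \citet{gao2025} on the inputs and the activation are the following.

\begin{assumption}\label{ass}
The unit vectors $x_1,\dots,x_N$ are distinct, and $\phi$ is not a polynomial.
\end{assumption}

Call the problem \emph{degenerate} if $\phi$ is odd and $x_i=-x_j$ for some $i,j$. Appendix~\ref{app:spd} shows that this is the only obstruction to positivity.

\begin{proposition}\label{prop:spd}
If Assumption~\ref{ass} holds and the problem is not degenerate, then $\Sigma$ and $K_\infty$ are SPD.
\end{proposition}

Let $\lambda_0$ and $\Lambda$ be the smallest and largest eigenvalues of $K_\infty$. In the non-degenerate case put
\[
\eta_*=\frac2\Lambda-\frac{\lambda_0}{16\Lambda^2}\ \ge\ \frac{31}{16\Lambda}\ \ge\ \frac1{C\norm X^2}.
\]
The main theorem now follows by a standard induction, given in Appendix~\ref{app:main}.

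\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds and the problem is not degenerate. Then $\lambda_0>0$. For every $\bar\eta\in(0,\eta_*)$ and $\delta>0$ there is an $n_\delta$ such that, for each $n\ge n_\delta$, the following hold with probability at least $1-\delta$, for all $\eta\in(0,\bar\eta]$ and all $k\ge0$:
\begin{enumerate}[leftmargin=*]
\item $\norm{\theta^k-\theta^0}\le C\norm X\sqrt{L(\theta^0)}/\lambda_0$;
\item $L(\theta^k)\le(1-\eta\lambda_0/16)^kL(\theta^0)$.
\end{enumerate}
The constant $C$ depends only on $L_1,L_2,\sigma_u,\sigma_w,\sigma_v$ and $T$.
\end{theorem}

\citet{gao2025} state these two conclusions for $\eta\le1/\norm X^2$, and do not exclude degenerate problems. The next result, also proved in Appendix~\ref{app:main}, explains both differences.

\begin{proposition}\label{prop:sharp}
Suppose Assumption~\ref{ass} holds.
\begin{enumerate}[leftmargin=*]
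\item If $\phi$ is odd and $x_i=-x_j$, then $\lambda_0=0$. If also $y_i=y_j=1$, then $L(\theta)\ge1$ for every $\theta$.
\item If the problem is not degenerate and $\eta>\eta_*$, then
\[
\liminf_{n\to\infty}\ \mathbb P\big\{L(\theta^1)>(1-\eta\lambda_0/16)L(\theta^0)\big\}>0.
\]
\end{enumerate}
\end{proposition}

\begin{remark}
The matrix $K_\infty$ is proportional to $\sigma_v^2$, so $\eta_*$ is proportional to $\sigma_v^{-2}$. For small $\sigma_v$ we may take $\bar\eta=1/\norm X^2$ and recover the published range. For large $\sigma_v$ that range contains learning rates at which the conclusion fails. Thus Theorem~\ref{thm:main} covers every case in which the published conclusion is true, except possibly the single value $\eta=\eta_*$, which we do not decide.
\end{remark}

\begin{remark}
If $\phi(0)\ne0$, as for Softplus, only the factors $1/\sqrt d$ in Lemma~\ref{lem:size} are lost. All results then hold with $\norm X$ read as the Frobenius norm and with $C$ depending also on $\phi(0)$.
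\end{remark}

\section{Conclusions}
Global convergence of wide Neural ODEs follows from a continuity estimate for the gradient and a Gaussian approximation of one forward neuron. The proof needs neither finite-depth approximations nor a formula for the limiting NTK. It also gives a rate in the width for the NTK, which we have not tried to optimize. The results of \citet{gao2025} on discretization error and on almost sure convergence of the kernel are separate statements, and we neither use nor reprove them.

\appendix

\section{Useful Mathematical Results}\label{app:tools}
We use five standard facts. Here $g,g'$ are independent standard Gaussian vectors in $\R^m$. All functions are locally Lipschitz, and they and their first derivatives are square integrable for the Gaussian measure.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item A standard Gaussian $m\times k$ matrix has expected norm at most $\sqrt m+\sqrt k$ \citep[Section~7.3]{vershynin2018}. If $H$ is $\ell$-Lipschitz, then $\E e^{c(H(g)-\E H(g))}\le e^{c^2\ell^2/2}$ \citep[Theorem~5.5]{blm2013}.
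\item The Poincar\'e inequality: $\Var H(g)\le\E\norm{\nabla H(g)}^2$ \citep[Theorem~3.20]{blm2013}.
\item For $F:\R^m\to\R^m$ with Jacobian $\partial F$, both evaluated at $g$, integration by parts gives \citep[Proposition~1.3.1]{nualart2006}
\[
\E\big(\inn gF-\tr\partial F\big)^2=\E\norm F^2+\E\tr\big((\partial F)^2\big).
\]
\item With $g_\rho=\rho g+\sqrt{1-\rho^2}\,g'$ and $0\le\rho\le1$ \citep[see][Chapter~2]{chatterjee2014},
\[
\E H_1(g)H_2(g)-\E H_1(g)H_2(g_\rho)=\int_\rho^1\E\inn{\nabla H_1(g)}{\nabla H_2(g_u)}\,du.
\]
\item If $Z\sim\Gaus(0,S)$ and $Z'\sim\Gaus(0,S')$ are independent and $H$ is $C^2$ with polynomially bounded second derivatives, then \citep[Section~7.2]{vershynin2018}
\[
\E H(Z)-\E H(Z')=\frac12\sum_{k,l}(S-S')_{kl}\int_0^1\E\,\partial_k\partial_lH\big(\sqrt u\,Z+\sqrt{1-u}\,Z'\big)\,du.
\]
\end{enumerate}
The function $\op\theta$ is $\sqrt3$-Lipschitz and has mean at most $5\sqrt n$, so (G1) gives $\E M\le C$. We need two further consequences.

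\begin{lemma}\label{lem:row}
Let $F:\R^m\to\R^m$ and $\bar F=\E F(g)$. Then $\E\norm{F-\bar F}^2\le\E\norm{\partial F}_*^2$ and $\E\inn g{F-\bar F}^2\le6\,\E\norm{\partial F}_*^2$.
\end{lemma}
\begin{proof}
The nuclear norm bounds both the Frobenius norm and the absolute value of the trace. The first claim is (G2) summed over coordinates. Applying (G3) to $F-\bar F$ then gives $\E(\inn g{F-\bar F}-\tr\partial F)^2\le2\E\norm{\partial F}_*^2$, and the second claim follows.
\end{proof}

\begin{lemma}\label{lem:psi}
For a $2\times2$ covariance matrix $S$, let $\Psi(S)=\E\,\phi(Z_1)\phi(Z_2)$ with $Z\sim\Gaus(0,S)$. Then $|\Psi(S)-\Psi(S')|\le C(1+\norm S+\norm{S'})\norm{S-S'}$.
\end{lemma}
\begin{proof}
After mollifying $\phi$, the second derivatives of $\phi(z_1)\phi(z_2)$ are at most $C(1+\norm z)$ in absolute value. Apply (G5) and let the mollification tend to zero.
\end{proof}

\section{Stability of the States and Gradients}\label{app:stable}
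\begin{proof}[Proof of Lemma~\ref{lem:size}]
Since $|\phi(z)|\le L_1|z|$ and $\norm{D_t}\le L_1$, Gr\"onwall's inequality gives
\begin{equation}\label{eq:gronwall}
\norm{h_t}\le e^{L_1T\norm A}\sigma_u\norm U/\sqrt d,\qquad
\norm{p_t}\le e^{L_1T\norm A}\sigma_vL_1\norm v/\sqrt n.
\end{equation}
Inserting these in \eqref{eq:grad} bounds each block of the gradient by $M/\sqrt d$. The last claim is Gr\"onwall's inequality applied to
\[
\tilde h_t-h_t=\frac{\sigma_u}{\sqrt d}(\tilde U-U)x+\int_0^t\Big[(\tilde A-A)\phi(h_s)+\tilde A\big(\phi(\tilde h_s)-\phi(h_s)\big)\Big]ds.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Put $\omega=n^{-1/4}\min(\kappa,\sqrt\kappa)$. Since $\kappa\le M\sqrt n$, we have $\kappa/\sqrt n\le M\omega$.

By Lemma~\ref{lem:size}, the vector $\beta=\phi'(\tilde h_t)-\phi'(h_t)$ satisfies $\norm\beta\le M\kappa$ and $\norm\beta_\infty\le M\min(\kappa,1)$. Hence $\norm\beta_4\le(\norm\beta\norm\beta_\infty)^{1/2}\le Mn^{1/4}\omega$. By H\"older's inequality,
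\begin{equation}\label{eq:holder}
\norm{(\tilde D_t-D_t)z}\le M\omega\,n^{1/4}\norm z_4\qquad\text{for all }z\in\R^n.
\end{equation}
Subtracting the two adjoint equations gives
\begin{align*}
\tilde p_t-p_t={}&\sigma_v(\tilde D_T-D_T)\frac v{\sqrt n}+\int_t^T(\tilde D_s-D_s)A^\top p_s\,ds\\
&+\sigma_v\tilde D_T\frac{\tilde v-v}{\sqrt n}+\int_t^T\tilde D_s(\tilde A-A)^\top p_s\,ds\\
&+\int_t^T\tilde D_s\tilde A^\top(\tilde p_s-p_s)\,ds.
\end{align*}
The first line has norm at most $M\Gamma\omega$ by \eqref{eq:holder}, and the second at most $M\kappa/\sqrt n\le M\omega$. Gr\"onwall's inequality yields $\norm{\tilde p_t-p_t}\le M\Gamma\omega$. Also $\norm{\tilde h_t-h_t}/\sqrt n\le M\omega$. Inserting both bounds in \eqref{eq:grad} proves \eqref{eq:stable}.

For the moment bound, note that $h_t$ does not depend on $v$ and that \eqref{eq:adjoint} is linear in $v$. Thus $A^\top p_t=B_tv/\sqrt n$ for a matrix $B_t$ that depends only on $(U,W)$, and $\norm{B_t}\le M$ by \eqref{eq:gronwall}. Given $(U,W)$, each coordinate of $A^\top p_t$ is a centered Gaussian of variance at most $\norm{B_t}^2/n$. Therefore $n\,\E\norm{A^\top p_t}_4^4\le3\E\norm{B_t}^4\le C$. Likewise $n\,\E\norm{v/\sqrt n}_4^4=3$. Minkowski's inequality gives $\E\,\Gamma^4\le C$.
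\end{proof}

\section{NNGP Correspondence for Correlated Neural ODEs}\label{app:nngp}
\begin{proof}[Proof of Theorem~\ref{thm:nngp}]
Let $G=[\,U\ \ W\ \ U'\ \ W'\,]$, a standard Gaussian matrix with $n$ rows. The integrated forward equation reads $h_a=GF_a$, where
\[
F_{i,t}=\begin{pmatrix}\cos\alpha_i\\ \sin\alpha_i\end{pmatrix}\otimes
\begin{pmatrix}\sigma_ux_i/\sqrt d\\[2pt] \sigma_wn^{-1/2}\int_0^t\phi(h_{i,s})\,ds\end{pmatrix},\qquad\norm{F_{i,t}}\le M.
\]
The inner products of these vectors are
\begin{equation}\label{eq:gram}
\inn{F_{i,s}}{F_{j,t}}=\rho_{ij}\Big(\frac{\sigma_u^2}d\inn{x_i}{x_j}+\sigma_w^2\int_0^s\!\!\int_0^tP_{(i,s')(j,t')}\,dt'ds'\Big).
\end{equation}
Let $Q_n(a,b)=\E\inn{F_a}{F_b}$. This kernel is continuous, positive semidefinite and bounded by $C$. Write $Q_n[a,b]$ for its $2\times2$ matrix on the indices $a,b$. By Lemma~\ref{lem:size}, the gradient of $P_{ab}$ with respect to $G$ has norm at most $M/\sqrt n$. So (G2) and \eqref{eq:gram} give
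\begin{equation}\label{eq:var}
\Var P_{ab}\le C/n,\qquad\Var\inn{F_a}{F_b}\le C/n.
\end{equation}

\emph{Step 1: averaging over one row.} Let $g$ be the first row of $G$, so that the first coordinate of $h_a$ is $\inn g{F_a}$. Let $e_1$ be the first basis vector of $\R^n$. Differentiating $h_{i,t}=GF_{i,t}$ shows that $Y_t=\partial_gh_{i,t}$ satisfies
\[
Y_t=e_1F_{i,t}^\top+\int_0^tAD_sY_s\,ds,
\]
where $A$ and $D_s$ belong to the $i$th network. The first term has rank one, so its nuclear norm is $\norm{F_{i,t}}\le M$. Gr\"onwall's inequality in the nuclear norm gives $\norm{Y_t}_*\le M$. By the definition of $F_a$, it follows that $\norm{\partial_gF_a}_*\le M/\sqrt n$.

Let $\E_g$ denote the average over $g$ with the other rows fixed, and put $\bar F_a=\E_gF_a$. Lemma~\ref{lem:row} gives
\begin{equation}\label{eq:cavity}
\E_g\norm{F_a-\bar F_a}^2+\E_g\inn g{F_a-\bar F_a}^2\le\E_gM/n.
\end{equation}

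\emph{Step 2: closing the equation.} Given the other rows, the pair $(\inn g{\bar F_a},\inn g{\bar F_b})$ is a centered Gaussian whose covariance $S$ is the Gram matrix of $\bar F_a,\bar F_b$. We have
\[
\inn{\bar F_a}{\bar F_b}=\E_g\inn{F_a}{F_b}-\E_g\inn{F_a-\bar F_a}{F_b-\bar F_b},
\]
so \eqref{eq:var} and \eqref{eq:cavity} imply $\E\norm{S-Q_n[a,b]}^2\le C/n$. The neurons are exchangeable, hence
\begin{equation}\label{eq:close}
\begin{aligned}
\E P_{ab}&=\E\,\phi(\inn g{F_a})\phi(\inn g{F_b})\\
&=\E\,\Psi(S)+O(n^{-1/2})=\Psi(Q_n[a,b])+O(n^{-1/2}).
\end{aligned}
\end{equation}
The second equality uses \eqref{eq:cavity}, the third uses Lemma~\ref{lem:psi}, and both use the Cauchy--Schwarz inequality. The errors are at most $Cn^{-1/2}$ for all indices and angles.

\emph{Step 3: convergence.} For $m\ge n$, let $\Delta(t)$ be the supremum of $|Q_n(a,b)-Q_m(a,b)|$ over indices with times at most $t$. Take expectations in \eqref{eq:gram}, insert \eqref{eq:close} and apply Lemma~\ref{lem:psi}:
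\[
\Delta(t)\le\frac C{\sqrt n}+C\int_0^t\!\!\int_0^t\Delta(\max(s',t'))\,dt'ds'\le\frac C{\sqrt n}+2CT\int_0^t\Delta(s)\,ds.
\]
Thus $\Delta(T)\le C/\sqrt n$. The kernels $Q_n$ converge uniformly, at this rate, to a continuous positive semidefinite kernel. Let $Z$ be the centered Gaussian process with that covariance. The bound on $P_{ab}$ follows from \eqref{eq:var}, \eqref{eq:close} and Lemma~\ref{lem:psi}. Taking expectations and limits in \eqref{eq:gram} gives \eqref{eq:cov}. Finally, the law of the path $(h_{i,t})_t$ does not depend on $i$, because $\norm{x_i}=1$. Hence neither does $\Var Z_{i,t}=\lim_n\E\norm{F_{i,t}}^2$.
\end{proof}

\section{The Limiting NTK}\label{app:ntk}
\begin{proof}[Proof of Theorem~\ref{thm:ntk}]
Fix $i,j$, and let $k_n=\E K_{ij}(\theta)$ at width $n$.

\emph{Concentration.} By Lemma~\ref{lem:size} and \eqref{eq:stable}, the function $K_{ij}$ is locally Lipschitz. Letting $\kappa\to0$ shows that its gradient has norm at most $M(\Gamma(x_i;\theta)+\Gamma(x_j;\theta))n^{-1/4}$ almost everywhere. So (G2) and the Cauchy--Schwarz inequality give $\Var K_{ij}(\theta)\le Cn^{-1/2}$.

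\emph{The mean.} Let $\Phi_n(\rho)=\E f(x_i;\theta)f(x_j;\theta_\rho)$. Averaging over the output weights gives
\[
\Phi_n(\rho)=\frac{\rho\sigma_v^2}n\,\E\inn{\phi(h_T(x_i;\theta))}{\phi(h_T(x_j;\theta_\rho))}.
\]
Theorem~\ref{thm:nngp}, for these two inputs and the angles $0$ and $\arccos\rho$, shows that $|\Phi_n(\rho)-\Phi_m(\rho)|\le Cn^{-1/2}$ for all $m\ge n$ and all $\rho$. For $0<\varepsilon\le1$, (G4) gives
\[
\frac{\Phi_n(1)-\Phi_n(1-\varepsilon)}\varepsilon-k_n=\frac1\varepsilon\int_{1-\varepsilon}^1\E\inn{\nabla f(x_i;\theta)}{\nabla f(x_j;\theta_\rho)-\nabla f(x_j;\theta)}\,d\rho.
\]
In this integral, $\op{\theta_\rho-\theta}\le\varepsilon\op\theta+\sqrt{2\varepsilon}\,\op{\theta'}\le M\sqrt{\varepsilon n}$. By \eqref{eq:stable}, the right side is therefore at most $C\varepsilon^{1/4}$ in absolute value, at every width. Consequently
\[
|k_n-k_m|\le C\big(\varepsilon^{1/4}+\varepsilon^{-1}n^{-1/2}\big)\qquad(m\ge n).
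\]
With $\varepsilon=n^{-2/5}$, this shows that $k_n$ is within $Cn^{-1/10}$ of a limit, which we call $(K_\infty)_{ij}$. Together with the variance bound, this proves the first claim.

\emph{The spectral bounds.} Keeping only the gradient in $v$ gives $K(\theta)\succeq\sigma_v^2[P_{(i,T)(j,T)}]_{i,j}$, with all angles zero. Hence $K_\infty\succeq\Sigma$. By Lemma~\ref{lem:size}, $\norm{K_\infty}\le\tr K_\infty\le CN/d$, and $N=\tr X^\top X\le d\norm X^2$.
\end{proof}

\section{Strict Positive Definiteness of the Limiting NTK}\label{app:spd}
\begin{proof}[Proof of Proposition~\ref{prop:spd}]
Since $K_\infty\succeq\Sigma$, it suffices to treat $\Sigma$. All angles are now zero.

\emph{Step 1: no two of the variables $Z_{i,T}$ are proportional.} Each has variance at least $\sigma_u^2/d$. For $i\ne j$ and $c\in\R$, \eqref{eq:cov} gives
\[
\E(Z_{i,T}+cZ_{j,T})^2=\frac{\sigma_u^2}d\norm{x_i+cx_j}^2+\sigma_w^2\,\E\Big(\int_0^T\big[\phi(Z_{i,t})+c\,\phi(Z_{j,t})\big]dt\Big)^2.
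\]
Suppose this vanishes. Since the inputs are distinct unit vectors, $x_j=-x_i$ and $c=1$, and the integral is zero almost surely. We show that $\phi$ is then odd, which is excluded.

Condition on $Z_{i,0}=z$. By \eqref{eq:cov}, both $Z_{i,t}$ and $-Z_{j,t}$ have covariance $\sigma_u^2/d=\Var Z_{i,0}$ with $Z_{i,0}$. Their variances agree, so both have conditional law $\Gaus(z,\tau_t)$, where $\tau_t=\Var Z_{i,t}-\sigma_u^2/d$. The conditional mean of the integral is therefore $(\psi*\mu)(z)$, where
\[
\psi(z)=\phi(z)+\phi(-z),\qquad\mu=\int_0^T\Gaus(0,\tau_t)\,dt.
\]
Thus $\psi*\mu=0$. The function $\psi$ grows at most linearly, so $\hat\psi\hat\mu=0$ as tempered distributions. Since $\hat\mu(\xi)=\int_0^Te^{-\tau_t\xi^2/2}dt$ is smooth and positive everywhere, $\hat\psi=0$. Hence $\phi$ is odd.

\emph{Step 2: finite differences.} Represent $(Z_{i,T})_i$ as $(\inn{w_i}g)_i$, with $g$ standard Gaussian in $\R^N$. By Step~1, the vectors $w_i$ are nonzero and pairwise non-parallel. Suppose $c^\top\Sigma c=0$ with, say, $c_1\ne0$. By continuity,
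\[
\sum_ic_i\,\phi(\inn{w_i}z)=0\qquad\text{for all }z\in\R^N.
\]
For each $j\ge2$ choose $z_j$ with $\inn{w_j}{z_j}=0$ and $\inn{w_1}{z_j}=1$. Taking a difference with increment $sz_j$ removes the $j$th term. Doing this for $j=2,\dots,N$ leaves $\Delta_s^{N-1}\phi=0$ for every $s$, where $\Delta_s\phi=\phi(\cdot+s)-\phi$.

Every mollification of $\phi$ satisfies the same equation. Dividing by $s^{N-1}$ and letting $s\to0$ shows that it is a polynomial of degree less than $N-1$. These polynomials form a finite-dimensional space, so their locally uniform limit $\phi$ is a polynomial too. This contradicts Assumption~\ref{ass}.
\end{proof}

\section{Global Convergence of Gradient Descent}\label{app:main}
For fixed $R>0$, let $\mathcal B_R$ be the closed Euclidean ball of radius $R$ about $\theta^0$, and put
\[
\mathcal E_n(R)=\sup_{\theta,\tilde\theta\in\mathcal B_R}\norm{J(\tilde\theta)J(\theta)^\top-K_\infty}.
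\]
Proposition~\ref{prop:stable}, applied at $\theta^0$, shows that $\sup_{\mathcal B_R}\norm{J-J(\theta^0)}\to0$ in probability. By Theorem~\ref{thm:ntk}, $\mathcal E_n(R)\to0$ in probability as well. If $\bar J$ is the average of $J$ over the segment from $\theta^k$ to $\theta^{k+1}$, then $r^{k+1}=r^k-\eta\bar JJ(\theta^k)^\top r^k$. Hence
\begin{equation}\label{eq:step}
\norm{r^{k+1}-(I-\eta K_\infty)r^k}\le\eta\,\mathcal E_n(R)\norm{r^k}\qquad\text{whenever }\theta^k,\theta^{k+1}\in\mathcal B_R.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:spd} gives $\lambda_0>0$. Let $q=(1-\eta\lambda_0/16)^{1/2}$. The function $\lambda\mapsto2/\lambda-\lambda_0/(16\lambda^2)$ decreases on $[\lambda_0,\Lambda]$ to the value $\eta_*>\bar\eta$. Therefore
\[
\gamma=\min_{\lambda_0\le\lambda\le\Lambda}\big(2\lambda-\bar\eta\lambda^2-\lambda_0/16\big)>0,
\]
and $\norm{I-\eta K_\infty}^2\le q^2-\eta\gamma$ for $\eta\le\bar\eta$. Fix $\varepsilon\in(0,\Lambda]$ with $2\varepsilon+\bar\eta\varepsilon^2\le\gamma$. Squaring shows that
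\begin{equation}\label{eq:contract}
\norm{I-\eta K_\infty}+\eta\varepsilon\le q\qquad\text{for all }\eta\in(0,\bar\eta].
\end{equation}

Since $\E f(x_i;\theta^0)^2=\sigma_v^2\,\E\norm{\phi(h_T)}^2/n\le C$, there is a number $B$, independent of $n$, such that $\norm{r^0}\le B$ with probability at least $1-\delta/2$. Put $R=32\sqrt{2\Lambda}\,B/\lambda_0$. For all large $n$, the event that $\norm{r^0}\le B$ and $\mathcal E_n(R)\le\varepsilon$ has probability at least $1-\delta$. We work on this event, where $\norm J^2\le2\Lambda$ throughout $\mathcal B_R$.

Suppose $\theta^j\in\mathcal B_R$ and $\norm{r^j}\le q^j\norm{r^0}$ for all $j\le k$, as is true for $k=0$. Since $1-q\ge\eta\lambda_0/32$,
\[
\norm{\theta^{k+1}-\theta^0}\le\eta\sqrt{2\Lambda}\sum_{j\le k}q^j\norm{r^0}\le\frac{32\sqrt{2\Lambda}\,\norm{r^0}}{\lambda_0}\le R.
\]
So $\theta^{k+1}\in\mathcal B_R$, and \eqref{eq:step} and \eqref{eq:contract} give $\norm{r^{k+1}}\le q\norm{r^k}$. This completes the induction and proves the second conclusion. The last display proves the first, because $\Lambda\le C\norm X^2$ and $\norm{r^0}^2=2L(\theta^0)$.
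\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
If $\phi$ is odd, uniqueness for \eqref{eq:model} gives $f(-x;\theta)=-f(x;\theta)$. Rows $i$ and $j$ of $K(\theta)$ then sum to zero, and so do those of $K_\infty$. With $y_i=y_j=1$, these two inputs contribute $1+f(x_i;\theta)^2$ to the loss.

Now let the problem be non-degenerate and $\eta>\eta_*$. Then $(1-\eta\Lambda)^2>1-\eta\lambda_0/16$, so the open set
\[
\mathcal O=\big\{r:\norm{(I-\eta K_\infty)r}^2>(1-\eta\lambda_0/16)\norm r^2\big\}
\]
is nonempty. Given $(U,W)$, the vector $r^0$ is Gaussian with mean $-y$, and its covariance tends to $\Sigma$ in probability by Theorem~\ref{thm:nngp}. Thus $r^0$ converges in law to $r\sim\Gaus(-y,\Sigma)$. The length of the first step is bounded in probability, so by \eqref{eq:step} the pair $(r^0,r^1)$ converges in law to $(r,(I-\eta K_\infty)r)$. The lower limit in the statement is therefore at least $\mathbb P\{r\in\mathcal O\}$, which is positive because $\Sigma$ is SPD.
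\end{proof}

\section{Related Works}
The model and the convergence theorem are due to \citet{gao2025}. So are the covariance equation \eqref{eq:cov} for a single Neural ODE and the use of the NNGP kernel to bound its NTK from below. The induction in Appendix~\ref{app:main} is the usual argument for training near initialization \citep{du2019,chizat2019}, in a form closest to \citet{lee2019}. Related convergence theorems for deep equilibrium models, which also share their weights, appear in \citet{ling2022} and \citet{truong2025}.

Wide limits with shared weights are usually obtained from tensor programs \citep{yang2019,yang2020}. \citet{agazzi2026} made the forward theory quantitative. \citet{mosig2026} treated backward passes and obtained the rate $n^{-1/2}$ for the NTK under a non-degeneracy condition. These results concern programs with finitely many lines, so applying them to an ODE still requires a discretization.

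Equations such as \eqref{eq:cov} go back to the dynamical mean-field theory of \citet{scs1988}; \citet{touboul2026} surveys rigorous versions for networks with noise. Averaging over one row is a form of the cavity method \citep{mezard1987}, and \citet{chatterjee2010} used Gaussian integration by parts to identify the law of local fields in spin glasses. That small coordinates in the backward pass keep the NTK nearly constant is the principle of \citet{liu2020}, who use $\ell^\infty$ norms at finite depth. Proposition~\ref{prop:stable} is an $\ell^4$ version of it. A link between the NTK and the kernel of two networks with correlated weights appears in the statistical physics analysis of \citet{avidan2023}. The finite-difference argument in Appendix~\ref{app:spd} is classical for ridge functions, and \citet{carvalho2024} applied it to the NTK of feedforward networks.

Our contribution is the way these ideas are combined. The nuclear-norm bound makes the cavity step a few lines long in continuous time. The estimate \eqref{eq:stable} remains useful at distances of order $\sqrt n$, which allows the forward limit to determine the whole NTK.

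\end{document}
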